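# The sample complexity of learning while doing, at fixed accuracy

Claude

*Autonomous unpublished manuscript*

**Abstract**

A satisficing search strategy performs probabilistic experiments until their outcomes settle a question. If the success probabilities are unknown, one can "learn while doing": run strategies, and observe only the experiments that they perform. We consider decision structures with $n$ independent binary experiments and costs in $[0,1]$. At fixed accuracy and confidence, $O(n)$ completely labeled samples are known to suffice. We show that learning while doing takes $\Theta(n\ln n/\ln\ln n)$ runs in the worst case. More precisely, the number of runs needed to find an $\varepsilon$-optimal strategy, with any fixed confidence in $[1/2,1)$, is $\Theta(n\ln n/(\varepsilon\ln\ln n))$ for $(\ln n)^{-1/5}\le\varepsilon\le1/4$. The lower bound holds even for tree-like structures with all probabilities in $[1/3,2/3]$. The upper bound holds for all structures and all probabilities, but its learner is not computationally efficient.

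## 1. Introduction

An inspector must decide whether each circuit board coming off a line is faulty. She has several checks available, and stops as soon as the verdict is clear. The best order of the checks depends on how often each one succeeds, which she does not know. She could set some boards aside and put them through every check. Or she could carry on with her job, trying different orders and recording only the checks she happens to perform. How many more boards does the second method need?

Greiner and Orponen [6] formalized both methods. For $n$ independent experiments and costs in $[0,1]$, their PAO algorithm finds an $\varepsilon$-optimal strategy, with probability $1-\delta$, from $O(n^2\varepsilon^{-2}\ln(n/\delta))$ completely labeled samples. On tree-like structures it can learn while doing, in $O(n^3\varepsilon^{-2}\ln(n/\delta))$ runs.

Both bounds have since been improved. For fixed $\delta$, $O(n/\varepsilon^2)$ completely labeled samples suffice [7]. A regret bound of Harada, Kawase and Sumita [8] gives the same rate for learning while doing, up to logarithmic factors. In the special case of multi-armed bandits those factors can be removed [4], and the known lower bounds are linear in $n$ [1,7,8,11]. One might therefore expect the two methods to be equally efficient, up to a constant.

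We show that they are not. For fixed $\delta\le1/2$ and $(\ln n)^{-1/5}\le\varepsilon\le1/4$, the worst-case number of runs needed to learn while doing is
$$\Theta\left(\frac{n\ln n}{\varepsilon\ln\ln n}\right).$$
It follows also that no regret bound of the form $O(\sqrt{nT})$ holds for all structures and all horizons $T$.

Section 2 defines the model. Section 3 constructs a hard structure and then describes a learner that matches it. Section 4 relates the results to earlier work. All proofs are in Appendix A.

## 2. Framework

### 2.1. Decision structures and strategies

We use the model of [6], with costs scaled to $[0,1]$. A *history* is a sequence of distinct experiments, each labeled with success or failure.

**Definition 1** (*Decision structures*). A *decision structure* $G=\langle W,F,R,c\rangle$ has four components:

- a set $W$ of $n$ experiments;
- a precedence relation $F$, which says which experiments may follow a history, and so determines the legal histories;
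- a result $R\in\{\mathcal S,\mathcal F,\mathcal U\}$ for each legal history, where the conclusive results $\mathcal S$ and $\mathcal F$ persist under extension;
- a cost $c\in[0,1]$ for each legal history, nondecreasing under extension.

A *strategy* is a binary decision tree whose paths are legal and end exactly when the result becomes conclusive. We assume that $G$ has a strategy.

The structure is *tree-like* if each experiment $e$ has a history $\mathrm{path}(e)$ such that $e$ may follow $\sigma$ exactly when $\mathrm{path}(e)$ is a subsequence of $\sigma$. In particular, a structure with no precedence constraints is tree-like.

Experiment $i$ succeeds with probability $p_i$, independently of the others. We write $C_p(\Theta)$ for the expected cost of a strategy $\Theta$, and fix an optimal strategy $\Theta_p$ for each $p$. A strategy $\Theta$ is *$\varepsilon$-optimal* if $C_p(\Theta)\le C_p(\Theta_p)+\varepsilon$.

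### 2.2. Learning while doing

**Definition 2** (*Learners*). A *learner* knows $G$ but not $p$. In each *run* $t=1,\dots,T$ it chooses a strategy $\Theta_t$, using its past observations and its own randomness. It executes $\Theta_t$ on a fresh sample and observes the resulting history. Finally it outputs a strategy. Its *regret* is $\mathbb E\sum_t(C_p(\Theta_t)-C_p(\Theta_p))$.

Let $T^*(n,\varepsilon,\delta)$ be the least $T$ such that every structure with $n$ experiments has a $T$-run learner whose output is, for every $p$, $\varepsilon$-optimal with probability at least $1-\delta$.

*Notation:* Throughout, $\ell=\ln n$ and $\lambda=\ln\ln n$, and $n$ is sufficiently large. We write $[A]$ for the indicator of $A$, and $\mathrm{kl}$ for the relative entropy of two Bernoulli distributions.

## 3. Sample complexity

### 3.1. A hard decision structure

We hide about $\ln n$ "digits" in each success probability. A run may go on observing experiments only while they confirm the digits that the strategy has announced. Each new digit takes 64 times as many observations to learn as the previous one, and knowing the previous one makes the runs 64 times as long. Every digit therefore takes about the same number of runs.

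Let $m$ be the largest power of 2 not exceeding $n/3$. The experiments are $m$ *probes*, $m$ *markers* and $n-2m$ *coins*. Put
$$J=\left\lfloor\tfrac13\log_{64}m\right\rfloor,\qquad a=\lceil\ln(20J)\rceil,\qquad M_k=25a\,64^k .$$
Fix a set $\mathcal C\subseteq\{-1,1\}^m$ of $\lceil e^{m/100}\rceil$ words with pairwise inner products at most $m/7$. It can be chosen greedily, because by Hoeffding's inequality each word excludes at most a fraction $e^{-m/98}$ of the cube.

A *secret* $s=(s^1,\dots,s^J)\in\mathcal C^J$ gives probe $i$ the success probability
$$p_i=\frac12+\sum_{j=1}^J8^{-j}s^j_i\in[1/3,2/3].$$
Markers and coins succeed with probability $1/2$.

Let $\beta\in[n^{-1/10},1]$ be a power of 2. The structure $G_{n,\beta}$ has no precedence constraints. Its result function enforces the following protocol.

1. *Gate.* Perform $\log_2(1/\beta)$ designated coins. Fail unless all succeed.
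2. *Announcement.* Perform all markers, in any order. A fixed surjection from the $m!$ orders onto $\mathcal C^J$ translates the order into an announcement $\hat s$. Such a surjection exists for large $n$.
3. *Selection.* Perform $M_J\log_2m$ further designated coins, and read them as probe indices $i_1,\dots,i_{M_J}$. Fail if two indices coincide.
4. *Checks.* Perform these probes in order, with outcomes $X_1,X_2,\ldots\in\{0,1\}$. Checkpoint $k$ comes after $M_k$ probes. It fails unless, for every $j\le k$,
$$\frac1{M_k}\sum_{l\le M_k}\hat s^j_{i_l}\Big(X_l-\frac12-\sum_{j'<j}8^{-j'}\hat s^{j'}_{i_l}\Big)\ge\frac47\,8^{-j}.\tag{1}$$

The result becomes $\mathcal S$ when checkpoint $J$ is passed. Before that, it becomes $\mathcal F$ as soon as a step fails or an experiment is performed out of protocol. A history costs 1 if its result is $\mathcal F$, and 0 otherwise.

**Lemma 3.** *Suppose that a run has passed the gate and announced $\hat s$.*

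*(a) If $\hat s=s$ and the run follows the protocol, it ends in $\mathcal S$ with probability at least $0.85$.*

*(b) If $j$ is the first index with $\hat s^j\ne s^j$, the run ends in $\mathcal S$ with probability at most $0.05$, and performs $O(M_j)$ probes in expectation.*

Let $V_k=m\,64^k/1000$. Call an announcement *premature* if, for some $k$, it has $\hat s^k=s^k$ although the learner has so far performed at most $V_k$ probes in total.

**Lemma 4.** *If the secret is uniformly random, a learner with at most $n^2$ runs makes a premature announcement with probability $o(1)$.*

These lemmas limit how fast the total number of probes can grow, which gives the lower bound.

**Theorem 5.** *There is a constant $c_0>0$ with the following property. For all large $n$ and $n^{-1/10}\le\varepsilon\le1/4$, there is a tree-like structure with $n$ experiments and costs in $\{0,1\}$ on which every learner with*
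$$T\le c_0\,\frac{n\ln n}{\varepsilon\ln\ln n}$$
*runs outputs an $\varepsilon$-optimal strategy with probability less than $1/2$, for some $p\in[1/3,2/3]^n$.*

This structure relies on the rule that a strategy stops at a conclusive result. If tree-likeness is not required, the protocol can be enforced by $F$ instead. After a failed step, $F$ permits only one final experiment, of cost 1, and all other experiments are free. The same proof then applies with additive costs, even to learners that may perform every experiment that $F$ permits.

### 3.2. A matching learner

By the minimax theorem, it is enough to find a good learner for each finitely supported prior on probability vectors. We use posterior sampling [15]: before each run, draw a vector from the posterior and execute its optimal strategy. Assume $n\le T\le n^2$.

Fix a run $t$. Let $p$ and $q$ be independent draws from the posterior given the past. Their joint law with the past has two readings [14]:

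- In the *$q$-true reading*, $q$ is the true vector and $p$ is the learner's draw.
- In the *$p$-true reading*, these roles are exchanged.

By this symmetry, the expected regret of run $t$ is
$$\mathbb E\,[C_q(\Theta_p)-C_p(\Theta_p)].\tag{2}$$

The $N$th observation of an experiment carries about $1/N$ units of information, so all the runs together carry $O(n\ell)$ units. At most $O(n\ell/\lambda)$ runs can carry more than a constant times $\lambda$ units each. We write those runs off, and show that the remaining ones contribute little regret.

Let $\eta\in(0,1]$ be a small absolute constant, fixed in the proof of Lemma 9. Put
$$L=\eta\lambda,\qquad \Lambda=1000\,\ell/\lambda,\qquad Y=e^{14\ell/L}.$$
Divide the runs into at most $\lceil\sqrt\ell\rceil$ consecutive blocks, each of length at most $\lceil T/\sqrt\ell\rceil$.

Before run $t$, suppose that experiment $i$ has been performed $N_i$ times, with success frequency $\hat p_i$. Call it *settled* if $N_i$ is at most twice its value at the start of the current block. Put
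$$Z_i=N_i\,\mathrm{kl}(\hat p_i,p_i),\qquad Z_i'=N_i\,\mathrm{kl}(\hat p_i,q_i),$$
both zero if $N_i=0$. If $p_i\ne q_i$, let $x_i$ be the outcome whose probabilities satisfy $q_i(x_i)>p_i(x_i)$, and let $N_i'$ count its past occurrences.

**Definition 6** (*Trimmed runs*). Experiment $i$ is *active* if $p_i\ne q_i$, $N_i'\ge\Lambda$, and $Z_j,Z_j'\le5\ell$ for all $j$. Its *charge* is then
$$\kappa_i=\frac{e^{Z_i'/2}+\lambda\,[N_i\le Y^6]+\sqrt\ell\,[i\text{ settled}]}{N_i}+q_i(x_i)\,[N_i'<\ell].$$
Inactive experiments have charge 0. A node of $\Theta_p$ is *live* if its experiment is active and the charges on the path to it, its own included, total at most $L$. The *trimmed run* executes $\Theta_p$, drawing outcomes from $q$ at live nodes and from $p$ elsewhere. Let $\widetilde C_t$ be its expected cost given the past, $p$ and $q$.

Trimmed runs are used only in the analysis.

**Lemma 7.** $\sum_{t\le T}\mathbb E\,[C_q(\Theta_p)-\widetilde C_t]=O(n\ell/(\eta^2\lambda))$.

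Now take the $p$-true reading and condition on $p$. Give each experiment an infinite *stream* of independent outcomes, which the learner reads in order. By the *data* we mean these streams, the past and $q$. We compare two ways of adding a path $\tau$ of $\Theta_p$ to the data:

- Under $\mathbb P$, the path $\tau$ is drawn according to $p$, independently of the data.
- Under $\mathbb Q$, the path $\tau$ is the trimmed run.

**Definition 8** (*Admissible weightings*). A *weighting* gives each internal node $\sigma$ of $\Theta_p$ a weight $w(\sigma)\ge0$ and a label, without reference to the data. It is *admissible* if there are at most $n^2$ labels, no label repeats along a path, and the expected weight collected under $p$ from any node onward, that node included, is at most 1. We write $w(\tau,S)$ for the weight of the nodes of $\tau$ with labels in $S$, and $w(\tau)$ for the total weight of $\tau$.

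The next lemma is the main step. It says that labels which are rare under $\mathbb P$ remain rare under $\mathbb Q$, even if they are chosen after seeing the estimation errors.

**Lemma 9.** *For every admissible weighting, and every set $S$ of labels that is a function of the data,*
$$\mathbb E_{\mathbb Q}\sqrt{w(\tau,S)}\le\ell^{1/100}\big(\ell^{-4}+\mathbb E_{\mathbb P}\,w(\tau,S)\big)^{1/2}.$$
*Moreover, $\mathbb E_{\mathbb Q}\,w(\tau)\le\ell^3+1$.*

To apply it, we label each node by its experiment and by the sample size at which an error there matters. An unsettled experiment passes quickly through each sample size, so each label is dangerous only briefly.

**Theorem 10.** *Let $n$ be large and $n\le T\le n^2$. Every decision structure with $n$ experiments and costs in $[0,1]$ has a learner whose regret, for every $p\in[0,1]^n$, is at most*
$$O\left(\frac{n\ln n}{\ln\ln n}\right)+\frac{T}{(\ln n)^{0.23}}.$$

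### 3.3. The resulting rates

**Corollary 11.** *(a) For fixed $\delta\in(0,1/2]$, large $n$ and $(\ln n)^{-1/5}\le\varepsilon\le1/4$,*
$$T^*(n,\varepsilon,\delta)=\Theta\left(\frac{n\ln n}{\varepsilon\ln\ln n}\right),$$
*with constants depending only on $\delta$.*

*(b) For large $n$ and $1\le T\le n(\ln n)^{6/5}$, the minimax regret of the worst structure with $n$ experiments is $\Theta(\min\{T,\;n\ln n/\ln\ln n\})$.*

Some restriction on $\varepsilon$ is necessary. When $\varepsilon=o(\ln\ln n/\ln n)$, the bandit lower bound $\Omega(n/\varepsilon^2)$ for small fixed $\delta$ [11] exceeds the rate in (a).

## 4. Conclusion

The model and the question come from Greiner and Orponen [6]. Learning while doing is now usually called learning with semi-bandit feedback. Agarwal, Ghuge, Nagarajan and Zhuo [1] treated monotone problems, and their bounds were sharpened in [9,16]. The closest work is [8], which proves regret $\widetilde O(\sqrt{nT})$ for binary variables without monotonicity, together with lower bounds of order $\sqrt{nT}$. Corollary 11 shows that an unbounded factor must remain: at $T\approx n\ln n/\ln\ln n$, the minimax regret exceeds $\sqrt{nT}$ by a factor of order $\sqrt{\ln n/\ln\ln n}$. We know of no earlier superlinear lower bound for independent binary experiments at fixed accuracy and confidence.

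Several of our tools are borrowed. The symmetry behind (2) is from Russo and Van Roy [14], and the passage from Bayesian to worst-case regret is used as in [3]. Combining a variance decomposition with harmonic sums of sample counts follows [2,8]. The factor $\ln\ln n$ has the same origin as the iterated logarithm in sequential testing [5,10]: a correct hypothesis must survive about $\ln n$ checkpoints. The new ingredients are the announcement structure and Lemma 9.

The results have limits. They are asymptotic, with very large constants. Our learner is not efficient, and the hard structure is not an and-or tree. For $\varepsilon<(\ln n)^{-1/5}$ we have not determined the exact rate.

## Appendix A. Proofs

### A.1. Standard facts

**(F1)** If $\hat p_N$ is the mean of the first $N$ of a sequence of independent Bernoulli($p$) variables, then
$$\Pr\Big[\sup_{N\ge M}\mathrm{kl}(\hat p_N,p)>y\Big]\le2e^{-My}.$$
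This is Chernoff's bound combined with the maximal inequality for nonnegative martingales.

**(F2)** For a binary outcome, put $d=|q-p|/\sqrt{p(1-p)}$. Then $|\mathbb E_qf-\mathbb E_pf|=d\cdot\mathrm{sd}_p(f)$ for every $f$. If two laws $P,Q$ of an adaptive sequence of outcomes have $\sum d^2\le H$ on every path, then $Q(E)\le e^{H/2}P(E)^{1/2}$ for every event $E$. Indeed, the squared likelihood ratio divided by $\prod(1+d^2)$ is a $P$-martingale, and Cauchy–Schwarz applies.

**(F3)** Let $A$ be the sum of nonnegative node values along a random path. If the expected sum from every node onward, that node included, is at most $b$, then $\Pr[A>y]\le2e^{-y/2b}$. Indeed, expanding $A^j$ over ordered tuples of nodes gives $\mathbb EA^j\le j!\,b^j$.

**(F4)** (Maurer [12].) Let $S$ range over a finite set. Suppose that real functions $f_\sigma$ and vector functions $\phi_\sigma$ satisfy $|f_\sigma(S)-f_\sigma(S')|\le\|\phi_\sigma(S)-\phi_\sigma(S')\|_2$. Then, for independent uniform signs,
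$$\mathbb E\max_S\sum_\sigma\epsilon_\sigma f_\sigma(S)\le\sqrt2\,\mathbb E\max_S\sum_{\sigma,j}\epsilon_{\sigma j}\phi_\sigma(S)_j .$$

**(F5)** (McDiarmid [13].) Suppose that a function of independent variables changes by at most $c_i$ when variable $i$ changes. Then it exceeds its mean by $y$ with probability at most $\exp(-2y^2/\sum c_i^2)$.

### A.2. The lower bound

**Proof of Lemma 3.** Consider an idealized protocol in which repeated indices are allowed and receive fresh outcomes. Its summands in (1) are independent and lie in $[-1,1]$. Couple it with the real run. The real run can only stop earlier, apart from at most one probe performed out of protocol. A repeated index has probability at most $M_J^2/m=o(1)$.

If the words before $\hat s^j$ are correct, each summand in (1) has mean
$$\sum_{j'\ge j}8^{-j'}\langle\hat s^j,s^{j'}\rangle/m .$$
This is at least $\frac67 8^{-j}$ if $\hat s^j=s^j$, and at most $\frac27 8^{-j}$ otherwise. By Hoeffding's inequality, test $j$ at checkpoint $k$ gives the wrong verdict with probability at most
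$$\exp\left(-\tfrac2{49}M_k64^{-j}\right)\le\exp(-a\,64^{k-j}).$$

For (a), these probabilities sum to at most $2Je^{-a}\le0.1$. For (b), checkpoint $J$ is passed with probability at most $e^{-a}\le0.05$. The expected number of probes is at most
$$1+M_j+\sum_{k\ge j}M_{k+1}\exp(-a\,64^{k-j})=O(M_j).\qquad\square$$

**Proof of Lemma 4.** Fix $k$, and stop the learner just before its total number of probes would exceed $V_k$. Compare the true process with one in which the term $8^{-k}s^k_i$ is deleted from every probe's probability.

In the second process the observations are independent of $s^k$. So some announcement has $\hat s^k=s^k$ with probability at most $n^2e^{-m/100}$. Each probe has $d^2\le4.5\cdot64^{-k}$, so (F2) applies with $H=m/200$. The true probability is therefore at most $ne^{-m/400}$. Sum over $k\le J$.

The argument is unchanged if the gate coins of some run are forced to succeed. $\square$

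**Proof of Theorem 5.** Let $\beta$ be the smallest power of 2 with $\beta\ge4\varepsilon$. Use $G_{n,\beta}$ with a uniformly random secret. Append a run $T+1$ of the output strategy, with its gate coins forced to succeed. We claim that this run announces $s$ with probability at most $1/4$.

Let $U_t$ be the number of probes in the first $t$ runs, and let $k_0=\lceil J/2\rceil$. Note that $\beta M_{k_0}\ge1$. If $U_{t-1}\le V_J$ and run $t$ makes no premature announcement, put
$$I_t=\ln\frac{V_{k_0}+U_t}{V_{k_0}+U_{t-1}}.$$
Otherwise put $I_t=0$.

Condition on the secret and on a past with $U_{t-1}\le V_J$. Let $k\ge k_0$ be least with $U_{t-1}\le V_k$. Then $V_{k_0}+U_{t-1}\ge V_k/64$.

A run that completes no announcement performs at most one probe. An announcement is completed with probability at most $\beta$. If it is not premature, its first error is at an index at most $k$. By Lemma 3(b) and $\ln(1+y)\le y$,
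$$\mathbb E I_t\le\frac{64\,(1+O(\beta M_k))}{V_k}=O(\beta a/m).$$

Suppose that no announcement is premature and run $T+1$ announces $s$. Then $U_T>V_J$, so $\sum_{t\le T}I_t\ge\ln(V_J/V_{k_0})\ge J$. By Markov's inequality and Lemma 4,
$$\Pr[\text{run }T+1\text{ announces }s]\le O\left(\frac{T\beta a}{mJ}\right)+o(1).\tag{A.1}$$
We have $m=\Theta(n)$, $J=\Theta(\ell)$, $a=\Theta(\lambda)$ and $\beta<8\varepsilon$. The claim follows for small $c_0$.

If a strategy announces $s$ with probability $\theta$ when the gate coins succeed, it ends in $\mathcal S$ with probability at most $\beta(\theta+0.05)$. The optimal strategy does so with probability at least $0.85\beta$. Since $\varepsilon\le\beta/4$, an $\varepsilon$-optimal strategy has $\theta\ge0.55$. The output is thus $\varepsilon$-optimal with probability at most $0.25/0.55<1/2$ on average over secrets, and hence for some secret. $\square$

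### A.3. Trimmed runs

From here on, constants in $O(\cdot)$ do not depend on $\eta$.

**Proof of Lemma 7.** Use the $q$-true reading, in which the real run executes $\Theta_p$ under $q$. We first bound the total charge of one experiment over all real runs. Each value of $N_i$ occurs at no more than one of its performances.

- By (F1), $e^{Z_i'/2}$ has expectation at most 3 at each fixed sample size. The first term of the charge thus totals $O(\ell)$ in expectation.
- The second term totals at most $\lambda(1+6\ln Y)=O(\ell/\eta)$.
- The third term totals at most $2\sqrt\ell$ per block, and hence $O(\ell)$.
- The last term is the probability of producing the outcome $x_i$ when it has occurred fewer than $\ell$ times. This happens at most $2(\ell+1)$ times in all.

The expected total charge is therefore $O(n\ell/\eta)$. By Markov's inequality, the expected number of real runs with charge above $L$ is $O(n\ell/(\eta^2\lambda))$.

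Couple the real and trimmed runs monotonically at each node. They can differ only in the following cases.

- The real run has charge above $L$.
- Some $Z_j$ or $Z_j'$ exceeds $5\ell$. By (F1), applied in the appropriate reading, this has probability at most $4n^3n^{-5}$ per run.
- The real run produces an outcome that has occurred fewer than $\Lambda$ times. This happens at most $2n(\Lambda+1)$ times in all.

Since costs lie in $[0,1]$, the lemma follows. $\square$

*Bounds on the errors.* For an active experiment put
$$r_i=\frac{q_i(x_i)}{p_i(x_i)},\qquad d_i=\frac{|q_i-p_i|}{\sqrt{p_i(1-p_i)}}.$$
Both are finite, because $Z_i<\infty$ and $N_i'\ge1$. We drop the index when the node is clear, and set $d=0$ at nodes that are not live. We claim that
$$r\le e^{2+(Z+Z')/N'},\qquad d^2\le\frac{4r(Z+Z')}N,\qquad d^2\le2r\,q(x).\tag{A.2}$$

To see this, let $p<q$ and $\hat p=N'/N$ refer for the moment to the outcome $x$.

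For the first bound, use $\mathrm{kl}(u,v)\ge u\ln(u/v)-u+v$. This gives $Z\ge N'(\ln(\hat p/p)-1)$. Since $y\ge2\ln y$, it also gives $Z'\ge N'(\ln(q/\hat p)-1)$. Add the two inequalities.

For the second, let $u$ be the point of $[p,q]$ nearest to $\hat p$. On this interval $y(1-y)\le q(1-p)$. Hence $(u-p)^2\le2q(1-p)Z/N$ and $(q-u)^2\le2q(1-p)Z'/N$.

The third is immediate if $p\le1/2$. Otherwise $d^2\le(1-p)/p\le2q$.

By (A.2), every active experiment has $r\le e^2\ell^{1/100}$ and $d^2\le\ell^2/N$. Call a live node *regular* if $r\le e^{12}$, and *irregular* otherwise. At an irregular node $Z+Z'>10N'$, so
$$N'<\ell,\qquad\max(Z,Z')>\Lambda,\qquad d^2=O(\ell^{1/100}\kappa).\tag{A.3}$$
At a regular node $d^2=O(\ell/N)=O(\ell\kappa)$. Hence, on every path,
$$\sum d^2\le H:=b_0L\ell\tag{A.4}$$
for an absolute constant $b_0\ge1$. By (F2), an event of $\mathbb P$-probability $O(e^{-2H})$ has $\mathbb Q$-probability at most $n^{-2}$.

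### A.4. Proof of Lemma 9

Sums over a path run over its internal nodes. We write $\sigma'$ for the random child of $\sigma$.

*Step 1: Smooth paths.* For a label $k$, let $v_\sigma(k)$ be the expected weight with that label collected under $p$ from $\sigma$ onward. Thus $\sum_kv_\sigma(k)\le1$. Put
$$h_\sigma(k)=n^{-3}+(\text{weight labeled }k\text{ strictly before }\sigma)+v_\sigma(k).$$
Under $p$ this is a martingale with values in $[n^{-3},2]$. Define
$$\iota(\sigma)=\mathbb E_p\sum_k\Big(\sqrt{h_{\sigma'}(k)}-\sqrt{h_\sigma(k)}\Big)^2,\qquad h^*(k)=\max_{\sigma\in\tau}h_\sigma(k),$$
the maximum being over internal nodes.

For $h,h'\in[n^{-3},2]$ we have
$$(\sqrt{h'}-\sqrt h)^2\le h'\ln(h'/h)-h'+h\le|h'-h|\ln(2n^3).$$
Expectations of the middle expression telescope along a martingale. The expected sum of $\iota$ from any node onward is therefore at most $2\ln(2n^3)\le8\ell$.

The running value of $\sum_kh^*(k)$ increases by at most 2 on arrival at any node $\sigma$. After that, $h^*(k)$ increases by at most the maximum of a $[0,1]$-valued martingale started at $v_\sigma(k)$. By the maximal inequality, this has expectation at most $n^{-2}+2\ell v_\sigma(k)$. The expected total increase from any node onward is thus $O(\ell)$.

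Call $\tau$ *smooth* if $\sum\iota$, $\sum_kh^*(k)$ and $w(\tau)$ are all at most $\ell^3$. By (F3), this fails with $\mathbb P$-probability $e^{-\Omega(\ell^2)}\le e^{-2H}$, and so with $\mathbb Q$-probability at most $n^{-2}$. Since $w(\tau)\le n$, the last assertion of the lemma follows.

*Step 2: A potential.* Fix $\gamma\in[e^{-\sqrt\ell},\ell^{-4}]$, let $\alpha=L/\ell$, and put
$$\Phi_\sigma=\gamma+\sum_{k\in S}h_\sigma(k)^{1-\alpha},\qquad\xi=\sqrt{\Phi_{\sigma'}/\Phi_\sigma}.$$
Note that $h/2\le h^{1-\alpha}\le e^{3L}h$ and $e^{3L}\le1/\gamma$. Expectations in this step are conditional on the data and on $\sigma$.

Let $x$ now be the less likely outcome at $\sigma$ under $p$. Let $\pi\le1/2$ be its probability, and $\theta=\pi/(1-\pi)$. If $\pi=0$ then $\xi=1$, and we take $g$ and $D$ below to be zero. Otherwise let $y_k$ be the relative change of $h(k)$ on outcome $x$. Its relative change on the other outcome is $-\theta y_k$. With $\nu_k=h_\sigma(k)^{1-\alpha}/\Phi_\sigma$, put
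$$s=(1-\alpha)\sum_{k\in S,\;y_k\le Y}\nu_ky_k,\qquad b=\sum_{k\in S,\;y_k>Y}\nu_ky_k,$$
$$g=g_\sigma(S)=\sqrt{\pi(1-\pi)}\,\Big|\sqrt{1+s/2}-\sqrt{1-\theta s/2}\Big| .$$
Here $s\in[-1,1/\theta]$. On this range, $g$ is a 1-Lipschitz function of $\sqrt\pi\,s$ that vanishes at zero.

We claim that, at every node that is not irregular,
$$\mathbb E_{\mathbb Q}\,\xi\le1-g^2+2gd.\tag{A.5}$$

The quantity $(1+y)^{1-\alpha}-1$ is at most $(1-\alpha)y$ always, and at most $yY^{-\alpha}=e^{-14}y$ when $y>Y$. So the relative change of $\Phi$ is at most $s+e^{-14}b$ on outcome $x$, and at most $-\theta(s+(1-\alpha)b)$ on the other outcome.

Let $\chi(z)=2\sqrt{1+z/2}-1\ge\sqrt{1+z}$. Its derivative is at most 1 on $[-1,\infty)$ and at least $0.4$ on $[-1,1]$. If $\pi'\le e^{12}\pi$ is the $\mathbb Q$-probability of $x$, then
$$\mathbb E_{\mathbb Q}\,\xi\le\pi'\chi(s)+(1-\pi')\chi(-\theta s)+b\big(e^{-14}\pi'-0.4(1-\pi')(1-\alpha)\theta\big).$$
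If $b>0$ then $\pi\le1/Y$, so $\pi'=o(1)$ and the last term is negative. It may therefore be dropped.

The variable taking the values $\sqrt{1+s/2}$ and $\sqrt{1-\theta s/2}$ on the two outcomes has second moment 1 and standard deviation $g$ under $p$. Its mean is at most $1-g^2/2$ under $p$. By (F2), its mean is at most $1-g^2/2+gd$ under $\mathbb Q$. This proves (A.5). Taking $\pi'=\pi$ also shows that $\mathbb E_p\xi\le1-g^2$ at every node.

Next let $g_*=\mathrm{sd}_p(\xi)$. By the triangle inequality for the Euclidean norm,
$$\big(\sqrt{\Phi_{\sigma'}}-\sqrt{\Phi_\sigma}\big)^2\le e^{3L}\sum_k\Big(\sqrt{h_{\sigma'}(k)}-\sqrt{h_\sigma(k)}\Big)^2 .$$
Hence $g_*\le\bar g:=\sqrt{\iota(\sigma)}/\gamma$. Since $\mathbb E_p\xi^2\le1$, we also have $\mathbb E_p\xi\le1-g_*^2/2$. Averaging the two bounds on $\mathbb E_p\xi$ and using (F2) gives, at every node,
$$\mathbb E_{\mathbb Q}\,\xi\le1-\frac{g^2}2-\frac{g_*^2}4+g_*d\le1-\frac{g^2}2+\min(d^2,\bar gd).\tag{A.6}$$

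*Step 3: Large errors.* Let $Z_{i,N}$ be the value of $Z_i$ computed from the first $N$ entries of stream $i$, and let $Z_i^*=\max_{N\le n^2}Z_{i,N}$. Applying (F1) to dyadic ranges of $N$ gives
$$\Pr[Z_i^*>z]\le8\ell e^{-z/2}.\tag{A.7}$$

In this step and the next, work under $\mathbb P$ and condition on a smooth path $\tau$. The streams at its nodes remain independent. Let $K=40\ln(1/\gamma)$ and
$$U=\sum_{\sigma\in\tau}\min(Z^*,\ell^2\bar g^2)\,[Z^*>K].$$
By (A.7), $\mathbb E\big(e^{Z^*/4}[Z^*>K]\big)\le16\ell\gamma^{10}$. Using $e^y\le1+ye^y$ and $\sum\bar g^2\le\ell^3\gamma^{-2}$, we get $\mathbb Ee^{U/4}\le\exp(4\ell^6\gamma^8)\le e$. So, except with probability $e^{1-2H}$,
$$U\le8H.\tag{A.8}$$

*Step 4: Frequently observed experiments.* By (A.2), regular nodes satisfy $d\le b_1(\sqrt{Z/N}+\sqrt{Z'/N})$ with $b_1=2e^6$. For a constant $b_2$ and $g\ge0$, define
$$\psi_i(g)=\max_{Y^6<N\le n^2}\Big(2b_1g\min\Big\{\sqrt{Z_{i,N}/N},\ \sqrt{5\ell}\,Y^{-3}\Big\}-\frac{b_2}N\Big)_+ .$$
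This function vanishes at zero and is $\mu$-Lipschitz, where $\mu=2b_1\sqrt{5\ell}\,Y^{-3}$.

By (F1), the first and third moments of $\sup_{N\ge M}\sqrt{Z_{i,N}/N}$ are $O(M^{-1/2})$ and $O(M^{-3/2})$. Use $(y-u)_+\le\min(y,y^3/u^2)$ for $y,u>0$, and sum over powers of two $M$:
$$\mathbb E\psi_i(g)\le\sum_MO\big(\min\{gM^{-1/2},\ g^3M^{1/2}b_2^{-2}\}\big)=O(g^2/b_2).$$
Fix $b_2$ so that this is at most $g^2/2$. We show that, except with probability $e^{-2H}$,
$$\sum_{\sigma\in\tau}\Big(\psi(g_\sigma(S))-\tfrac12g_\sigma(S)^2\Big)\le1\quad\text{simultaneously for all sets }S.\tag{A.9}$$

Define
$$D_\sigma(k)=(1-\alpha)\sqrt\pi\,h_\sigma(k)^{1-\alpha}y_k\,[y_k\le Y],$$
and put $D_\sigma(S)=\sum_{k\in S}D_\sigma(k)$ and $\bar D_\sigma=\sum_k|D_\sigma(k)|$. Since $\sqrt\pi\,s=D_\sigma(S)/\Phi_\sigma(S)$, we have $g_\sigma(S)\le\bar D_\sigma/\gamma$ and
$$|g_\sigma(S)-g_\sigma(S')|\le\gamma^{-2}\big(|D_\sigma(S)-D_\sigma(S')|+\bar D_\sigma|\Phi_\sigma(S)-\Phi_\sigma(S')|\big).\tag{A.10}$$

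For $-1\le y\le Y$ we have $y^2\le6Y(\sqrt{1+y}-1)^2$. By Cauchy–Schwarz and smoothness,
$$\Gamma:=\sum_k\Big(\sum_\sigma D_\sigma(k)^2\Big)^{1/2}\le e^{3L}\Big(6Y\sum_kh^*(k)\sum_\sigma\iota(\sigma)\Big)^{1/2}\le Y^{1/2+o(1)}.$$
Here and below we use that $\ell$, $e^L$ and $1/\gamma$ are all $Y^{o(1)}$. Minkowski's inequality gives $\sum_\sigma\bar D_\sigma^2\le\Gamma^2$.

Let
$$A=\max_S\sum_\sigma\big(\psi(g_\sigma(S))-\mathbb E\psi(g_\sigma(S))\big).$$
Symmetrize, and apply (F4) using (A.10). Both $D_\sigma(S)$ and $\Phi_\sigma(S)-\gamma$ are sums over $k\in S$, so the resulting maximum can be bounded one label at a time:
$$\begin{aligned}\mathbb EA&\le O(\mu\gamma^{-2})\sum_k\Big(\sum_\sigma\big(D_\sigma(k)^2+\bar D_\sigma^2h_\sigma(k)^{2-2\alpha}\big)\Big)^{1/2}\\&\le O(\mu\gamma^{-2})\,\Gamma\,(1+e^{3L}\ell^3)=o(1).\end{aligned}$$
Changing the stream at $\sigma$ changes $A$ by at most $\mu\bar D_\sigma/\gamma$. The squares of these numbers sum to at most $Y^{-5+o(1)}$. By (F5), $\Pr[A>1]\le e^{-Y}\le e^{-2H}$. This proves (A.9).

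*Step 5: Summing along the path.* Let $E$ be the event that $\tau$ is smooth and that (A.8) and (A.9) hold. Then $\mathbb Q(E)\ge1-n^{-2}$. Let $\Xi$ be the sum along $\tau$ of the one-step quantities $\ln\mathbb E_{\mathbb Q}\,\xi$. Conditionally on the data,
$$\mathbb E_{\mathbb Q}\big(\sqrt{\Phi_{\rm leaf}}\,e^{-\Xi}\big)=\sqrt{\Phi_{\rm root}}.\tag{A.11}$$

We bound $\Xi$ on $E$. At a regular node with $N>Y^6$ we have $\sqrt{Z/N}\le\sqrt{5\ell}\,Y^{-3}$, and so
$$2gd\le\psi(g)+\frac{b_2}N+\frac{g^2}2+\frac{2b_1^2Z'}N.$$
By (A.5), this node contributes at most $\psi(g)-g^2/2+O(\kappa)$.

Use (A.6) at all other nodes. Since $\psi\ge0$, (A.9) shows that the terms $\psi(g)$ and $-g^2/2$ together total at most 1.

It remains to sum $\min(d^2,\bar gd)$ over these other nodes. For regular nodes with $N\le Y^6$, (A.2) gives three cases.

- If $N<\ell$ or $Z\le Z'$, then $d^2=O(\kappa)$.
- If $Z^*\le K$, then $d^2=O(\kappa K/\lambda)$.
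- Otherwise $Z^*>K$ and $d^2=O(Z^*/\ell)$. Since $\bar gd\le d^2/\ell+\ell\bar g^2$, these nodes contribute $O((H+U)/\ell)=O(L)$ in total.

The charges of live nodes total at most $L=\eta\lambda$. So on $E$,
$$\Xi\le O(\eta\ln(1/\gamma))+X,\qquad\text{where}\quad X=\sum_{\sigma\text{ irregular}}\min(d^2,\bar gd).$$

We have $\Phi_{\rm leaf}\ge w(\tau,S)/2$ and $\mathbb E\Phi_{\rm root}\le\gamma+e^{3L}(n^{-1}+\mathbb E_{\mathbb P}w(\tau,S))$. The complement of $E$ contributes at most $n^{-3/2}$ to $\mathbb E_{\mathbb Q}\sqrt{w(\tau,S)}$. Fix $\eta$ small enough. Then (A.11) and Jensen's inequality give
$$\mathbb E_{\mathbb Q}\big(\sqrt{w(\tau,S)}\,e^{-X}\big)\le\gamma^{-1/1000}\big(\gamma+\mathbb E_{\mathbb P}\,w(\tau,S)\big)^{1/2}.\tag{A.12}$$
This holds for every admissible weighting and every $\gamma\in[e^{-\sqrt\ell},\ell^{-4}]$, each with its own $X$.

*Step 6: Removing $X$.* By (A.3), the irregular nodes of a path have $\sum d^2\le\ell^{1/50}$. Hence $X\le\ell^{1/50}$ for every weighting.

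By Step 1, the weighting $w'=\iota/\ell^2$, with each node labeled by its experiment, is admissible. Let $S'=\{i:Z_i^*>\Lambda\}$. By (A.7), $\mathbb E_{\mathbb P}w'(\tau,S')\le e^{-\sqrt\ell}$. Applying (A.12) to $w'$ and $S'$ with $\gamma=e^{-\sqrt\ell}$ gives
$$\mathbb E_{\mathbb Q}\sqrt{w'(\tau,S')}\le e^{-\sqrt\ell/3}.$$

Now return to $w$, with $\gamma=\ell^{-4}$, so that $\bar g=\ell^5\sqrt{w'}$. Irregular nodes with $Z'>\Lambda$ have $d^2\le\ell^2e^{-\Lambda/2}\kappa$, and contribute at most $1/2$ to $X$. By (A.3), all other irregular nodes have their experiment in $S'$. By Cauchy–Schwarz,
$$X\le\tfrac12+\ell^6\sqrt{w'(\tau,S')},$$
and so $\mathbb Q(X>1)\le e^{-\sqrt\ell/4}$.

The event $X>1$ contributes at most $\ell^{3/2}e^{-\sqrt\ell/4}+n^{-3/2}$ to $\mathbb E_{\mathbb Q}\sqrt{w(\tau,S)}$, by Step 1. By (A.12), its complement contributes at most $e\,\ell^{4/1000}(\ell^{-4}+\mathbb E_{\mathbb P}w(\tau,S))^{1/2}$. The lemma follows. $\square$

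### A.5. The upper bound

**Proof of Theorem 10.** There are finitely many deterministic $T$-run learners, and the regret of each is continuous in $p\in[0,1]^n$. By the minimax theorem and compactness, it suffices to bound the expected regret under each finitely supported prior. By (2) and Lemma 7, it then suffices to prove that
$$\frac1T\sum_t\mathbb E\,[\widetilde C_t-C_p(\Theta_p)]\le\ell^{-0.23}.\tag{A.13}$$
We do so in the $p$-true reading, conditionally on $p$.

Let $u(\sigma)$ be the expected final cost under $p$ from node $\sigma$ of $\Theta_p$, and let $w(\sigma)=\mathrm{Var}_p\,u(\sigma')$. Telescoping $u$ along the trimmed run and using (F2) gives
$$\mathbb E\,[\widetilde C_t-C_p(\Theta_p)]\le\mathbb E_{\mathbb Q}\sum_{\sigma\text{ live}}d\sqrt{w(\sigma)}.$$

Give a node with experiment $i$ the label $(i,j)$, where $j=\min\{n,\lfloor\log_2(1/w(\sigma))\rfloor\}$. Since $u$ is a $[0,1]$-valued martingale, this weighting is admissible. Call a live node *critical* if $\ell^{-10}\le w(\sigma)N\le\ell^{10}$. We divide the live nodes into four classes.

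*Noncritical nodes.* Since $d^2\le\ell^2/N$, these have $d\sqrt w\le\ell^{-4}(w+1/N)$. By Lemma 9 they contribute at most $\ell^{-4}(\ell^3+1+L)=O(1/\ell)$.

*Nodes with $Z^*>12\lambda$.* By (A.7), their labels have expected weight at most $8\ell^{-5}$ under $\mathbb P$. By Cauchy–Schwarz, (A.4) and Lemma 9, they contribute $O(\sqrt H\,\ell^{1/100-2})=O(1/\ell)$.

For the remaining nodes $Z\le12\lambda$. Treating $Z'\le12\lambda$ and $Z'>12\lambda$ separately in (A.2) gives
$$d^2=O\big(\lambda+\ell^{-1}e^{Z'/2}\big)/N .$$
This is $O(\lambda\kappa)$, and it is $O(\lambda\kappa/\sqrt\ell)$ if the experiment is settled.

*Remaining settled nodes.* These have $\sum d^2=O(\lambda^2/\sqrt\ell)$. By Cauchy–Schwarz and Lemma 9, with $S$ the set of all labels, they contribute $O(\lambda\,\ell^{1/100-1/4})$.

*Remaining unsettled nodes.* These are critical, so their labels lie in
$$S_t=\{(i,j):\ i\text{ is unsettled before run }t,\ \ \ell^{-10}\le2^{-j}N_i\le2\ell^{10}\}.$$
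They have $\sum d^2=O(\lambda^2)$. By Cauchy–Schwarz and Lemma 9, they contribute
$$O(\lambda\,\ell^{1/100})\,\big(\ell^{-4}+\mathbb E_{\mathbb P}\,w(\tau,S_t)\big)^{1/2}.$$

Suppose that $(i,j)$ belongs to $S_t$ at two times in different blocks. Since $i$ is unsettled at the later time, $N_i$ more than doubles between them. So a fixed label belongs to $S_t$ in only $O(\lambda)$ blocks, and hence for a fraction $O(\lambda/\sqrt\ell)$ of the runs.

Under $\mathbb P$, the path is independent of the data and has the same law for every $t$. Therefore
$$\frac1T\sum_t\mathbb E_{\mathbb P}\,w(\tau,S_t)=O(\lambda/\sqrt\ell).$$
By concavity of the square root, the average contribution of this class is $O(\lambda^{3/2}\ell^{1/100-1/4})$.

The four contributions total $O(\lambda^{3/2}\ell^{-0.24})$, which proves (A.13) for large $n$. $\square$

**Proof of Corollary 11.** (a) The lower bound is Theorem 5. For the upper bound, run the learner of Theorem 10 and output the strategy of a uniformly random run. Take $T$ to be a sufficiently large constant times $n\ell/(\varepsilon\delta\lambda)$. The expected excess cost is then at most $\varepsilon\delta/2+\ell^{-0.23}\le\varepsilon\delta$ for large $n$. Apply Markov's inequality.

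(b) Regret never exceeds $T$, and $T\ell^{-0.23}\le n\ell^{0.97}$ in the stated range. So Theorem 10 gives the upper bound.

For the lower bound, use $G_{n,1}$ with a random secret. By (A.1), each of the first $\Omega(n\ell/\lambda)$ runs announces the secret with probability at most $1/4$. By Lemma 3, each of these runs ends in $\mathcal S$ with probability at most $0.3$, against at least $0.85$ for the optimal strategy. $\square$

## References

[1] A. Agarwal, R. Ghuge, V. Nagarajan and Z. Zhuo, Semi-bandit learning for monotone stochastic optimization, arXiv:2312.15427; preliminary version in: *Proceedings FOCS* (2024).

[2] M.G. Azar, I. Osband and R. Munos, Minimax regret bounds for reinforcement learning, in: *Proceedings ICML* (2017).

[3] S. Bubeck, O. Dekel, T. Koren and Y. Peres, Bandit convex optimization: $\sqrt T$ regret in one dimension, in: *Proceedings COLT* (2015).

[4] E. Even-Dar, S. Mannor and Y. Mansour, PAC bounds for multi-armed bandit and Markov decision processes, in: *Proceedings COLT* (2002).

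[5] R.H. Farrell, Asymptotic behavior of expected sample size in certain one sided tests, *Ann. Math. Stat.* **35** (1964) 36–72.

[6] R. Greiner and P. Orponen, Probably approximately optimal satisficing strategies, *Artif. Intell.* **82** (1996) 21–44.

[7] C. Guo, Z. Huang, Z.G. Tang and X. Zhang, Generalizing complex hypotheses on product distributions: auctions, prophet inequalities, and Pandora's problem, in: *Proceedings COLT* (2021) 2248–2288.

[8] T. Harada, Y. Kawase and H. Sumita, Beyond monotonicity: stochastic online optimization under semi-bandit feedback, arXiv:2611.02739 (2026).

[9] T. Hu and R. Ghuge, Near-optimal regret bounds for monotone stochastic optimization under semi-bandit feedback, arXiv:2610.17320 (2026).

[10] K. Jamieson, M. Malloy, R. Nowak and S. Bubeck, lil' UCB: an optimal exploration algorithm for multi-armed bandits, in: *Proceedings COLT* (2014).

[11] S. Mannor and J.N. Tsitsiklis, The sample complexity of exploration in the multi-armed bandit problem, *J. Mach. Learn. Res.* **5** (2004) 623–648.

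[12] A. Maurer, A vector-contraction inequality for Rademacher complexities, in: *Proceedings ALT* (2016).

[13] C. McDiarmid, On the method of bounded differences, in: *Surveys in Combinatorics* (Cambridge University Press, 1989) 148–188.

[14] D. Russo and B. Van Roy, Learning to optimize via posterior sampling, *Math. Oper. Res.* **39** (2014) 1221–1243.

[15] W.R. Thompson, On the likelihood that one unknown probability exceeds another in view of the evidence of two samples, *Biometrika* **25** (1933) 285–294.

[16] Z. Zhuo and V. Nagarajan, Near-optimal regret for semi-bandit learning of monotone stochastic problems, arXiv:2610.24446 (2026).
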